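\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=27mm,vmargin=23mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Combinatorial Strong Approximation Theorem for Stratified Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the combinatorial central limit theorem for stratified randomization to a strong approximation. For any strata and any ordering of the units, the whole path of partial sums of a permutation statistic can be coupled with a Gaussian process having the same covariance. For every $p\ge2$, the $p$th moment of the maximal error is at most a constant $C_p$ times the sum of the $p$th absolute moments of the summands, and this order is optimal. The same holds for sums over orthants in any fixed dimension. The error is negligible under the Lindeberg condition alone, and is a power of $\log n$ for bounded arrays. The proof rests on a coupling for vector-valued statistics whose error in each direction does not depend on the dimension. We give applications to stratified sampling and to instrumental variables.
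\begin{description}
\item[Keywords:] Combinatorial central limit theorem, randomization inference, stratification, strong approximation, Wasserstein distance.
\end{description}
\end{abstract}

\section{Introduction}
In a stratified experiment, units are permuted at random inside groups formed from baseline variables. Many estimators and test statistics are then sums $\sum_s\sum_i a^s_{i\pi(i)}$ along the resulting permutation $\pi$. Often a whole family of such sums is inspected, as when a trial is monitored during enrolment, when subgroups are scanned, or when a distribution function is estimated.

For a single sum, normal approximation is well understood. \citet{Tu24} extended the combinatorial central limit theorem (CLT) of \citet{Ho51} and \citet{Mo56} to arbitrary strata under a Lindeberg condition. \citet{TYD25} then bounded the Kolmogorov and $1$-Wasserstein distances by a universal multiple of the third Lyapunov ratio, as \citet{Bo84} and \citet{Go07} had done for one stratum. For one stratum there are also Edgeworth expansions \citep{Sc89} and moderate deviation theorems \citep{FK23,LLL26}. For the path of partial sums of a general array, the closest result we know is that of \citet{BJ09}. They treat one stratum and compare expectations of smooth functionals using third moments.

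This paper couples the entire path with a Gaussian process. The error bound has the form that \citet{Sa85}, following \citet{KMT}, obtained for independent summands. Its constant does not depend on the number of strata, their sizes, or how they are interleaved. When the summands have bounded $p$th moments on average, the error is of order $n^{1/p}$, which cannot be improved. The theorem also covers sums indexed by several parameters. It contains the CLT of \citet{Tu24}, whose hypotheses turn out to give a functional statement, and we show that they are in a precise sense necessary for that statement.

Earlier strong approximations for permutations concern special arrays. \citet{EM92} treat sampling without replacement by Skorokhod embedding, a method that does not give errors below $n^{1/4}$. \citet{Ch12} and \citet{BG16} reach logarithmic errors for permuted sequences with values in a fixed finite set. We know of no earlier bound of Sakhanenko's form for a general array, even with one stratum.

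The proof interpolates between the statistic and a Gaussian vector and bounds the velocity of the interpolation. This scheme comes from \citet{OV00} and \citet{LNP15}. Its combination with exchangeable pairs, Hermite expansions and a time-dependent truncation is due to \citet{Bon20}, and \citet{FK23} applied it to permutations. Our main addition is the choice of velocity. Each jump of the exchangeable pair is traversed through the eigenspaces of the covariance matrix in decreasing order of variance, in the spirit of triangular transport. This gives one coupling that is accurate in every direction, whatever the dimension and the covariance. We pass from directions to partial sums by a dyadic factorization. That step is borrowed from discrepancy theory, where it is used with the theorem of \citet{Ba98}; see \citet{MNT20}.

Section \ref{sec:main} states the results. Section \ref{sec:fp} specializes them to finite population sampling, and Section \ref{sec:iv} applies them to tests with instrumental variables (IVs). All proofs are in the appendices.

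\section{Main result}\label{sec:main}
There are $S\ge1$ strata of sizes $n_s\ge2$, with $\sum_sn_s=n$. The permutations $\pi_s$ of $\{1,\dots,n_s\}$ are independent and uniform, and $\pi=(\pi_1,\dots,\pi_S)$. A \emph{cell} is a triple $(s,i,j)$ with $1\le i,j\le n_s$, and an \emph{array} $b=\{b^s_{ij}\}$ is a scalar or vector function of the cells. Strata and arrays are treated as fixed. If they are random, as in \citet{Tu24}, every statement applies to each realization.

Let $\mu$ give mass $1/n_s$ to each cell of stratum $s$, and put
\[
T^\pi(b)\equiv\sum_{s=1}^S\sum_{i=1}^{n_s}b^s_{i\pi_s(i)}-\int b\,d\mu,
\qquad \int b\,d\mu=\sum_{s=1}^S\frac1{n_s}\sum_{i,j=1}^{n_s}b^s_{ij}.
\]
Let $\tilde b$ be the orthogonal projection of $b$ on the arrays whose row and column sums vanish in every stratum. By Hoeffding's variance formula, $T^\pi(b)$ has mean zero and
\begin{equation}\label{eq:var}
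\V[T^\pi(b)]=\sum_{s=1}^S\frac1{n_s-1}\sum_{i,j=1}^{n_s}\tilde b^s_{ij}(\tilde b^{s}_{ij})'.
\end{equation}
For scalar $b$, this is at most $2\int b^2d\mu$. Let $\xi$ be an array of independent standard normal variables and put
\[
G^\xi(b)\equiv\sum_{s=1}^S\frac1{\sqrt{n_s-1}}\sum_{i,j=1}^{n_s}\tilde b^s_{ij}\xi^s_{ij}.
\]
The Gaussian process $b\mapsto G^\xi(b)$ has the same mean and covariance as $b\mapsto T^\pi(b)$. A \emph{coupling} is a joint distribution of $(\pi,\xi)$ with these marginals.

We write $|\cdot|$ for the Euclidean norm, $\|X\|_p\equiv(\E|X|^p)^{1/p}$, and $\|b\|_{\mu,p}\equiv(\int|b|^pd\mu)^{1/p}$. The letter $C$ denotes absolute constants and $C_k$ constants depending only on $k$. For a scalar array $a$ with $\tilde a\ne0$, let $\sigma_n^2\equiv\V[T^\pi(a)]$ and $L_p\equiv\sigma_n^{-p}\int|a|^pd\mu$.

Finally, attach to each cell an arbitrary \emph{mark} $z^s_{ij}\in\mathbb R^k$. For $t\in\mathbb R^k$, let $a_t$ be the array $a^s_{ij}1(z^s_{ij}\le t)$, where the inequality is coordinatewise.

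\begin{theorem}[Strong approximation for stratified randomization]\label{thm:main}
Let $a$ be a scalar array with marks in $\mathbb R^k$, let $2\le p\le q<\infty$, and let $\lambda>0$ satisfy
\begin{equation}\label{eq:lambda}
\sum_{s=1}^S\frac1{n_s}\sum_{i,j=1}^{n_s}\min\left\{\left|\frac{a^s_{ij}}{\lambda}\right|^p,\left|\frac{a^s_{ij}}{\lambda}\right|^q\right\}\le1 .
\end{equation}
Then there is a coupling such that
\begin{equation}\label{eq:main}
\Big\|\sup_{t\in\mathbb R^k}\big|T^\pi(a_t)-G^\xi(a_t)\big|\Big\|_p\le C_k\,q^{k+3/2}\,\lambda .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:main}~
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Number the units $1,\dots,n$ in any order, and let $z^s_{ij}$ be the number of unit $(s,i)$. We call these marks \emph{sequential}. Let $X_m$ be the summand $a^s_{i\pi_s(i)}$ of unit $m$, so that $\int|a|^pd\mu=\sum_m\E|X_m|^p$. With $q=p$, the theorem gives a Gaussian vector $(X^*_m)$ with the mean and covariance of $(X_m)$ such that
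\begin{equation}\label{eq:sak}
\E\max_{m\le n}\Big|\sum_{l\le m}(X_l-X^*_l)\Big|^p\le(Cp^{5/2})^p\sum_{m=1}^n\E|X_m|^p .
\end{equation}
For independent summands, this is the inequality of \citet{Sa85}, apart from the dependence of the constant on $p$. By Markov's inequality, the Prokhorov distance in the supremum norm between the two paths, each divided by $\sigma_n$, is at most $Cp^{5/2}L_p^{1/(p+1)}$.

\item The order in \eqref{eq:sak} is optimal. Take $S=1$, $n$ even, $p>2$ and $a_{ij}=(-1)^{i+j}+n^{1/p}\{1(i=j)-1/n\}$. Both $\sigma_n^2$ and $\sum_m\E|X_m|^p$ are of order $n$. With probability at least $1/2$, $\pi$ has a fixed point, and then some $X_m$ is at least $n^{1/p}$. The $X_m^*$ are centered with variances at most $4$, so $\max_m|X^*_m|=O_P(\sqrt{\log n})$. Under any coupling, the maximal error therefore exceeds $n^{1/p}/3$ with probability at least $1/2-o(1)$.

\item Suppose that $|a^s_{ij}|\le M$. The total mass of $\mu$ is $n$, so \eqref{eq:lambda} holds with $\lambda=eM$ whenever $p=q\ge\max\{2,\log n\}$. For each such $q$ there is a coupling with
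\[
P\Big(\sup_t|T^\pi(a_t)-G^\xi(a_t)|>C_kMq^{k+3/2}\Big)\le e^{-q}.
\]
The error is thus of order $M(\log n)^{k+3/2}$. We do not claim that this power of the logarithm is sharp. For $k=1$ and bounded i.i.d.\ summands, \citet{KMT} obtain $\log n$.
\end{enumerate}
\end{remark}

The choice $p=2$, $q=3$ corresponds to the Lindeberg condition.

\begin{corollary}\label{cor:lind}
Consider a sequence of nonzero scalar arrays with $a=\tilde a$, and the condition
\begin{equation}\label{eq:lind}
\sigma_n^{-2}\sum_{s=1}^S\frac1{n_s}\sum_{i,j=1}^{n_s}(a^{s}_{ij})^2\,1(|a^s_{ij}|>\epsilon\sigma_n)\to0\quad\text{for every }\epsilon>0.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:lind} holds, then for fixed $k$ and any marks in $\mathbb R^k$ there are couplings with
\begin{equation}\label{eq:fclt}
\sigma_n^{-1}\Big\|\sup_t|T^\pi(a_t)-G^\xi(a_t)|\Big\|_2\to0 .
\end{equation}
\item Conversely, if \eqref{eq:fclt} holds for some sequential marks and $\max_m\E X_m^2=o(\sigma_n^2)$, then \eqref{eq:lind} holds.
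\end{enumerate}
\end{corollary}

For large $t$ we have $a_t=a$, and $G^\xi(a)/\sigma_n$ is standard normal. Hence part (a) contains Theorem 2.1 of \citet{Tu24}.

Theorem \ref{thm:main} is deduced from part (a) of the next result. Part (b) comes from the same construction and gives a faster rate when only the total sum is of interest.

\begin{theorem}[Dimension-free coupling]\label{thm:vec}
Let $p\ge2$, let $a$ be an array with values in $\mathbb R^d$, and let $\Sigma\equiv\V[T^\pi(a)]$, which may be singular.
\begin{enumerate}[label=(\alph*)]
\item If $M>0$ and $|a^s_{ij}|\le M$ for all cells, there is a single coupling such that
\begin{equation}\label{eq:dir}
\big\|u'\{T^\pi(a)-G^\xi(a)\}\big\|_p\le CpM\sqrt{\log\left(e+\frac{u'\Sigma u}{M^2}\right)}\qquad\text{for all }|u|\le1,
\end{equation}
and $\|T^\pi(a)-G^\xi(a)\|_p\le CpM\sqrt d$.
\item If $d=1$ and $\sigma_n>0$, there is a coupling such that
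\[
\sigma_n^{-1}\|T^\pi(a)-G^\xi(a)\|_p\le Cp\,L_{p+2}^{1/p}.
\]
\end{enumerate}
\end{theorem}

Part (b) extends the $1$-Wasserstein bound $CL_3$ of \citet{TYD25} to every order $p\ge2$. It does not imply their Kolmogorov bound, which concerns a different metric. For independent summands, the rate $L_{p+2}^{1/p}$ is due to \citet{Ri09} for $p\le2$ and to \citet{Bob18} in general. \citet{FK23} bound the same distance for one stratum and sub-exponential entries. For independent vectors, Euclidean bounds related to part (a) appear in \citet{Zh18}, \citet{EMZ20}, \citet{Bon20} and \citet{FSWW26}; see \citet{CMU26} for other couplings. Our argument needs the directional bound \eqref{eq:dir}, because it is applied in a dimension that can exceed $n$.

\section{Relation to finite population sampling}\label{sec:fp}
Let unit $(s,i)$ have a fixed outcome $y_{si}\in\mathbb R^k$, and let $F(t)\equiv n^{-1}\sum_{s,i}1(y_{si}\le t)$. From stratum $s$, draw $n_{1s}\ge1$ units without replacement, namely those with $\pi_s(i)\le n_{1s}$. The total sample size is $N\equiv\sum_sn_{1s}$. The usual unbiased estimator of $F$ is
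\[
\hat F(t)\equiv\sum_{s=1}^Sw_s\sum_{i=1}^{n_s}1(\pi_s(i)\le n_{1s})\,1(y_{si}\le t),\qquad w_s\equiv\frac{n_s}{n\,n_{1s}} .
\]
The CLT of \citet{BF84} applies to $\hat F(t)$ at a fixed $t$. Theorem \ref{thm:main} treats all $t$ together.

\begin{proposition}\label{prop:fp}
If $N\ge8$, then $\hat F-F$ can be coupled with a centered Gaussian process $B$ having the same covariance so that
\[
\E\sup_{t\in\mathbb R^k}|\hat F(t)-F(t)-B(t)|\le C_k(\log N)^{k+3/2}\max_sw_s .
\]
\end{proposition}

Under proportional allocation $w_s=1/N$. The process $\sqrt N(\hat F-F)$ is then approximated at the rate $N^{-1/2}(\log N)^{k+3/2}$, with no condition on the population.

\begin{remark}
Identical strata with $n_{1s}=1$ give an i.i.d.\ sample from any finitely supported law on $\mathbb R^k$ with rational weights, and the constant does not depend on that law. For uniform samples and $k=1,2$, smaller powers of $\log N$ are due to \citet{KMT} and \citet{Tus77}. For $k\ge3$, the classical bounds of \citet{Ma89} and \citet{Ri94} are of order $N^{-1/(2k)}$ up to logarithms.
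\end{remark}

\section{Sequential and subgroup inference with IVs}\label{sec:iv}
In the model of \citet{IR05}, the adjusted responses are fixed under the null hypothesis, and the instrument is assigned by a uniform stratified permutation. Let $\tilde b_{si}$ and $\tilde c_{sj}$ be the response and instrument scores, each centered within strata. \citet{Tu24} gives conditions under which $\sum_{s,i}\tilde b_{si}\tilde c_{s\pi_s(i)}$ is asymptotically normal.

Suppose that unit $(s,i)$ also has a fixed vector $z_{si}\in\mathbb R^k$, such as its enrolment time and some baseline covariates. Take $a^s_{ij}=\tilde b_{si}\tilde c_{sj}$ and $z^s_{ij}=z_{si}$. Then $T^\pi(a_t)$ is the contribution of the subgroup $\{z_{si}\le t\}$ to the statistic. Let $\sigma^2(t)$ be its variance. For $0<v\le\max_t\sigma^2(t)$, define
\[
R\equiv\max_{t:\,\sigma^2(t)\ge v}\frac{|T^\pi(a_t)|}{\sigma(t)},\qquad R^*\equiv\max_{t:\,\sigma^2(t)\ge v}\frac{|G^\xi(a_t)|}{\sigma(t)} .
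\]

\begin{proposition}\label{prop:iv}
Let $p\ge2$ and $K_p\equiv(n^{-1}\sum_{s,i}|\tilde b_{si}|^{2p})^{1/(2p)}(n^{-1}\sum_{s,i}|\tilde c_{si}|^{2p})^{1/(2p)}$. Under the null hypothesis,
\[
\sup_x|P(R\le x)-P(R^*\le x)|\le C_k\left(p^{k+3/2}K_p\,n^{1/p}\sqrt{\frac{\log n}{v}}\right)^{p/(p+1)} .
\]
\end{proposition}

\begin{remark}
If $K_p$ is bounded, Gaussian critical values for $R$ are asymptotically valid once $v/(n^{2/p}\log n)\to\infty$. The moment assumption in Proposition 4.1(a) of \citet{Tu24} corresponds to $p=2+\delta/2$. For bounded scores, the choice $p=\log n$ requires only $v/(\log n)^{2k+4}\to\infty$. The scan may then include subgroups of polylogarithmic size, about which a functional CLT gives no information.
\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $\Delta(b)\equiv T^\pi(b)-G^\xi(b)$, which is linear in $b$. Step 1 proves a moment inequality, and Step 2 treats arrays with small support. Steps 3 and 4 deduce the theorem from Theorem \ref{thm:vec}(a). The proof of that result, in Appendix \ref{app:vec}, uses only Step 1.

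\paragraph*{Step 1: A moment inequality}
A \emph{switching} is a tuple $\omega=(s,i_1,i_2,j_1,j_2)$ of rows $i_1\ne i_2$ and columns $j_1\ne j_2$ of stratum $s$. Let $\nu^\pi$ give mass $1/(2n_s)$ to each switching with $j_1=\pi_s(i_1)$ and $j_2=\pi_s(i_2)$, and let $\nu\equiv\E\nu^\pi$. Then $\nu$ gives mass $1/\{2n_s^2(n_s-1)\}$ to each switching of stratum $s$, and total mass $(n_s-1)/2$ to that stratum. A switching determines four cells. The image of $\nu$ under each of these four maps is at most $\mu/2$.

We claim that, for every real function $g$ of the switchings and every $p\ge2$,
\begin{equation}\label{eq:ros}
\Big\|\int g\,d(\nu^\pi-\nu)\Big\|_p\le C\sqrt p\,\|g\|_{\nu,2}+Cp\,\|g\|_{\nu,p}.
\end{equation}

We first average over matchings, as in Hoeffding's treatment of $U$-statistics. Fix $s$ and let $m\equiv\lceil n_s/4\rceil$, so that $2m\le n_s$. Let $\rho$ be a uniform permutation of the rows, independent of everything else, and put
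\[
\omega_l\equiv\big(s,\rho(2l-1),\rho(2l),\pi_s\rho(2l-1),\pi_s\rho(2l)\big),\qquad U_s\equiv\sum_{l=1}^mg(\omega_l).
\]
The contribution of stratum $s$ to $\int g\,d\nu^\pi$ is $\gamma_s\E[U_s\mid\pi]$, where $\gamma_s\equiv(n_s-1)/(2m)\le2$. By Jensen's inequality, it suffices to bound $\|\sum_s\gamma_s(U_s-\E U_s)\|_p$.

For $0\le l<m$, let $\Omega_l$ be the set of switchings of stratum $s$ that share no row and no column with $\omega_1,\dots,\omega_l$. Let $g_l$ be the average of $g$ over $\Omega_l$. Since $\rho$ and $\pi_s\rho$ are independent and uniform, each later $\omega_h$ is uniform on $\Omega_l$ given $\omega_1,\dots,\omega_l$. The Doob martingale of $U_s$ therefore has differences
\[
d_l=g(\omega_l)-g_{l-1}+(m-l)(g_l-g_{l-1}),\qquad l=1,\dots,m,
\]
where the last term is absent for $l=m$.

For $l<m$ we have $l\le(n_s-1)/4$ and $|\Omega_l|=(n_s-2l)^2(n_s-2l-1)^2$. Hence $|\Omega_l|\ge|\Omega_0|/16$ and, if $l\ge1$, $|\Omega_{l-1}|/|\Omega_l|\le\{1+4/(n_s-1)\}^4\le1+C/n_s$. With $\bar g_l$ the average of $g$ over $\Omega_{l-1}\setminus\Omega_l$,
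\[
(m-l)|g_l-g_{l-1}|=(m-l)\frac{|\Omega_{l-1}\setminus\Omega_l|}{|\Omega_l|}\,|g_{l-1}-\bar g_l|\le C(|g_{l-1}|+|\bar g_l|).
\]
Given $\omega_1,\dots,\omega_{l-1}$, symmetry shows that all elements of $\Omega_{l-1}$ are equally likely to be removed at step $l$, and the number removed is not random. Let $\kappa\in\{2,p\}$. By Jensen's inequality, each of $g(\omega_l)$, $g_{l-1}$ and $\bar g_l$ has conditional $\kappa$th absolute moment at most the average of $|g|^\kappa$ over $\Omega_{l-1}$. Thus
\begin{equation}\label{eq:diff}
\sum_{l=1}^m\E\big[|d_l|^\kappa\mid\omega_1,\dots,\omega_{l-1}\big]\le C^\kappa\frac{m}{|\Omega_0|}\sum_{\omega\in\Omega_0}|g(\omega)|^\kappa\le2C^\kappa\int_{\Omega_0}|g|^\kappa d\nu .
\end{equation}

For martingale differences $D_l$ and $p\ge2$, Theorem 4.1 of \citet{Pi94} states that
\[
\Big\|\sum_lD_l\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum_l\E[D_l^2\mid\mathcal F_{l-1}]\Big)^{1/2}\Big\|_p+Cp\,\big\|\max_l|D_l|\big\|_p .
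\]
Apply this to the differences $\gamma_sd_l$, listed stratum after stratum. Using \eqref{eq:diff} and $\max_l|D_l|^p\le\sum_l|D_l|^p$ gives \eqref{eq:ros}.

For a scalar array $b$, the choice $g(\omega)=2n_sb^s_{i_1j_1}/(n_s-1)$ in \eqref{eq:ros} yields
\begin{equation}\label{eq:ros1}
\|T^\pi(b)\|_p\le C\sqrt p\,\|b\|_{\mu,2}+Cp\,\|b\|_{\mu,p}.
\end{equation}

\paragraph*{Step 2: Arrays with small support}
Let $b$ be scalar with $\mu(b\ne0)\le1$, and let $\kappa\ge2$. We show that, under every coupling,
\begin{equation}\label{eq:light}
\Big\|\sup_t|\Delta(b_t)|\Big\|_\kappa\le C_k\,\kappa\,\|b\|_{\mu,\kappa}.
\end{equation}
By H\"older's inequality, $\|b\|_{\mu,1}\le\|b\|_{\mu,2}\le\|b\|_{\mu,\kappa}$. Since $\sup_t|T^\pi(b_t)|\le T^\pi(|b|)+2\|b\|_{\mu,1}$, the permutation part is bounded by \eqref{eq:ros1}.

For the Gaussian part, let $H_t\equiv\sum_{s,i,j}(n_s-1)^{-1/2}b^s_{ij}1(z^s_{ij}\le t)\xi^s_{ij}$. Since $\E[\xi\mid\tilde\xi]=\tilde\xi$, we have $G^\xi(b_t)=\E[H_t\mid\tilde\xi]$. The field $H_t$ is a martingale in each coordinate of $t$, and the supremum of $|H_t|$ over the other coordinates is a submartingale. Jensen's inequality and $k$ applications of Doob's inequality give
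\[
\Big\|\sup_t|G^\xi(b_t)|\Big\|_\kappa\le\Big\|\sup_t|H_t|\Big\|_\kappa\le2^k\|H_\infty\|_\kappa\le2^k\sqrt{2\kappa}\,\|b\|_{\mu,2}.
\]
This proves \eqref{eq:light}.

\paragraph*{Step 3: Construction of the coupling}
By scaling, assume $\lambda=1$. For $r\ge0$, let $E_r$ be the set of cells with $2^{-r-1}<|a|\le2^{-r}$. Only finitely many $E_r$ are nonempty, and we ignore the others. By \eqref{eq:lambda}, $\mu(E_r)\le2^{(r+1)q}$. Put $m_r\equiv\lceil(r+1)q\rceil+2$.

Fix $r$ and a coordinate $l\le k$, and write $z^{(l)}$ for the $l$th coordinate of the mark. Define the cut points
\[
\min\{x:\mu(E_r\cap\{z^{(l)}\le x\})\ge h\},\qquad h=1,\dots,\lfloor\mu(E_r)\rfloor .
\]
The distinct cut points and the open intervals that they leave partition $\mathbb R$ into at most $2\mu(E_r)+1<2^{m_r}$ \emph{bins}. For an open bin $I$, call $E_r\cap\{z^{(l)}\in I\}$ an \emph{$r$-slab}. By the choice of the cut points, every $r$-slab has $\mu$-mass at most $1$.

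Number the bins from left to right by $0,1,\dots$. Consider the dyadic intervals in $\{0,\dots,2^{m_r}-1\}$ of lengths $1,2,\dots,2^{m_r-1}$. Each bin belongs to exactly $m_r$ of them, and each initial segment of bins is a disjoint union of at most $m_r$ of them. A product of $k$ dyadic intervals, one for each coordinate, is an \emph{$r$-box}. A product of $k$ initial segments is an \emph{$r$-orthant}. Each mark lies in exactly $m_r^k$ $r$-boxes. Each $r$-orthant $O$ is the disjoint union of a family $\mathcal B(O)$ of at most $m_r^k$ $r$-boxes.

Take a Euclidean space with an orthonormal basis $\{e_{r,B}\}$, indexed by all pairs of an $r$ and an $r$-box $B$. Define a vector array $A$ by
\[
A^s_{ij}\equiv2^rm_r^{-k/2}a^s_{ij}\sum_{B\ni z^s_{ij}}e_{r,B}\quad\text{if }(s,i,j)\in E_r,
\]
and $A^s_{ij}\equiv0$ outside $\bigcup_rE_r$. Then $|A^s_{ij}|\le1$. We use the coupling that Theorem \ref{thm:vec}(a) provides for $A$, with $M=1$ and exponent $\kappa\equiv2kq$.

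For an $r$-orthant $O$, put $u\equiv m_r^{-k/2}\sum_{B\in\mathcal B(O)}e_{r,B}$. Then $|u|\le1$ and
\[
u'A=2^rm_r^{-k}\,a\,1_{E_r}1(z\in O).
\]
By \eqref{eq:var}, $\V[u'T^\pi(A)]\le2\mu(E_r)\le2^{m_r}$. Hence \eqref{eq:dir} gives
\begin{equation}\label{eq:orth}
\big\|\Delta\big(a1_{E_r}1(z\in O)\big)\big\|_\kappa\le C\kappa\,2^{-r}m_r^{k+1/2}.
\end{equation}

\paragraph*{Step 4: Completing the proof}
Fix $r$ and $t$. The half-line $(-\infty,t_l]$ consists of an initial segment $J_l$ of bins and possibly a part of one open bin. Let $O\equiv\prod_lJ_l$. Split the cells of $E_r$ with $z\le t$ and $z\notin O$ according to the first $l$ with $z^{(l)}\notin J_l$. Because there are finitely many marks, each nonempty piece is the intersection of an $r$-slab with a set $\{z\le t^*\}$. Therefore
\[
\sup_t|\Delta(a_t1_{E_r})|\le\max_O\big|\Delta\big(a1_{E_r}1(z\in O)\big)\big|+k\max_{D}\sup_t|\Delta(a_t1_D)|,
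\]
where $O$ ranges over the $r$-orthants and $D$ over the $r$-slabs.

Each maximum has at most $k2^{km_r}$ terms. Its $L^\kappa$ norm is therefore at most $(k2^{km_r})^{1/\kappa}\le C_k2^{r/2}$ times the largest $L^\kappa$ norm of a term. The terms of the first maximum are bounded by \eqref{eq:orth}. Those of the second are bounded by \eqref{eq:light}, since $\|a1_D\|_{\mu,\kappa}\le2^{-r}$. As $p\le\kappa=2kq$ and $m_r\le3(r+1)q$,
\[
\sum_{r\ge0}\Big\|\sup_t|\Delta(a_t1_{E_r})|\Big\|_p\le C_k\,q\sum_{r\ge0}2^{-r/2}\{(r+1)q\}^{k+1/2}\le C_k\,q^{k+3/2}.
\]

It remains to treat $b\equiv a1(|a|>1)$. By \eqref{eq:lambda}, $\mu(b\ne0)\le\|b\|_{\mu,p}^p\le1$. Thus \eqref{eq:light} with exponent $p$ bounds its contribution by $C_kp$. Adding the two bounds proves \eqref{eq:main}. \qed

\section{Proof of Corollary \ref{cor:lind}}
Assume $\sigma_n=1$. Since $a=\tilde a$, \eqref{eq:var} gives $\int a^2d\mu\le1$.

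\paragraph*{Part (a)}
Fix $\lambda>0$ and let $\epsilon\equiv\lambda^3/2$. With $p=2$ and $q=3$, the left side of \eqref{eq:lambda} is at most
\[
\lambda^{-3}\epsilon\int a^2d\mu+\lambda^{-2}\int a^21(|a|>\epsilon)\,d\mu\le\tfrac12+o(1).
\]
For large $n$, the infimum over couplings of the norm in \eqref{eq:fclt} is therefore at most $C_k\lambda$. Since $\lambda$ is arbitrary, this infimum tends to zero.

\paragraph*{Part (b)}
The increments $X_m^*$ of the Gaussian path are centered with variances $v_m=\E X_m^2$, and $\sum_mv_m\le1$. Hence $\E\max_m|X^*_m|^4\le3\sum_mv_m^2\to0$. Together with \eqref{eq:fclt}, this gives $\E\max_mX_m^2\to0$.

Let $N_x\equiv\#\{m:|X_m|>x\}$ and $h(x)\equiv\E N_x=\mu(|a|>x)$. The probability that $\pi$ selects two given distinct cells is at most twice the product of their masses. Thus $\E N_x^2\le h(x)+2h(x)^2$, and the Cauchy--Schwarz inequality gives
\[
P\big(\max_m|X_m|>x\big)\ge\frac{h(x)}{1+2h(x)} .
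\]
It follows that $h(\epsilon)\to0$. Once $h(\epsilon)\le1$, we have $h(x)\le3P(\max_m|X_m|>x)$ for all $x\ge\epsilon$. Consequently
\[
\int a^21(|a|>\epsilon)\,d\mu=\int_0^\infty2x\,h(\max\{x,\epsilon\})\,dx\le3\E\max_mX_m^2\to0,
\]
which is \eqref{eq:lind}. \qed

\section{Proof of Theorem \ref{thm:vec}}\label{app:vec}
Steps 1--3 are common to both parts. They involve a smoothing parameter $\tau>0$, chosen in Steps 4 and 5. Put $W\equiv T^\pi(a)$, and attach to each switching the jump
\[
x=x(\omega)\equiv a^s_{i_1j_2}+a^s_{i_2j_1}-a^s_{i_1j_1}-a^s_{i_2j_2}.
\]
This expression vanishes if $i_1=i_2$ or $j_1=j_2$, and it does not change when $a$ is replaced by $\tilde a$. Summing over the indices gives
\begin{equation}\label{eq:mom}
\int x\,d\nu^\pi=-W,\qquad\int xx'\,d\nu=2\Sigma .
\end{equation}
For the second identity, the cross terms cancel and the sum of $xx'$ over stratum $s$ is $4n_s^2\sum_{i,j}\tilde a^s_{ij}(\tilde a^s_{ij})'$. Exchanging $j_1$ and $j_2$ preserves $\nu$ and changes the sign of $x$.

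\paragraph*{Step 1: The interpolation and its velocity}
Let $Z\sim\mathcal N(0,I_d)$ be independent of $\pi$. For $\alpha\in[0,1]$, put
\[
\delta\equiv1-\alpha^2,\qquad\Gamma\equiv\tau^2I_d+\delta\Sigma,\qquad Y_\alpha\equiv\alpha W+\Gamma^{1/2}Z,\qquad K\equiv\{\omega:p\,x'\Gamma^{-1}x\le1\}.
\]
For $r\ge0$, let $Q_r$ be the projection on the span of the eigenvectors of $I_d+\Sigma/\tau^2$ with eigenvalues in $[4^r,4^{r+1})$. For $\theta\in[0,1]$, put
\[
P_{r\theta}\equiv\theta Q_r+\sum_{h>r}Q_h,\qquad y\equiv\alpha\Gamma^{-1/2}P_{r\theta}x,\qquad\mathcal E(y)\equiv\exp(y'Z-|y|^2/2).
\]
All these matrices commute, and $\sum_rQ_r=I_d$ is a finite sum. Define
\begin{equation}\label{eq:V}
V_\alpha\equiv\sum_r\int_0^1\left[\int Q_rx\,\{1_K\mathcal E(y)-1\}\,d\nu^\pi-\int Q_rx\,(y'Z)\,d\nu\right]d\theta .
\end{equation}
We claim that, for smooth compactly supported $f$ and $0<\alpha<1$,
\begin{equation}\label{eq:cont}
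\frac{d}{d\alpha}\E f(Y_\alpha)=\E[V_\alpha'\nabla f(Y_\alpha)].
\end{equation}

Since $d\Gamma/d\alpha=-2\alpha\Sigma$,
\begin{equation}\label{eq:der}
\frac{d}{d\alpha}\E f(Y_\alpha)=\E[W'\nabla f(Y_\alpha)]-\alpha\E\tr\{\Sigma\nabla^2f(Y_\alpha)\}.
\end{equation}
By \eqref{eq:mom}, the first term of \eqref{eq:der} is the contribution of the $-1$ in \eqref{eq:V}.

For the second term, every symmetric matrix $H$ satisfies $\frac12x'Hx=\sum_r\int_0^1(Q_rx)'HP_{r\theta}x\,d\theta$. For a fixed switching, Gaussian integration by parts gives
\[
\E[\nabla^2f(Y_\alpha)\,\alpha P_{r\theta}x]=\E[(y'Z)\nabla f(Y_\alpha)].
\]
By \eqref{eq:mom}, the second term of \eqref{eq:der} is therefore the contribution of the last integral in \eqref{eq:V}.

It remains to show that $1_K\mathcal E(y)$ contributes zero. Fix $(s,i_1,i_2)$ and consider the switching with $j_1=\pi_s(i_1)$ and $j_2=\pi_s(i_2)$. Exchanging $\pi_s(i_1)$ and $\pi_s(i_2)$ preserves the law of $\pi$. It turns $Y_\alpha$ into $Y_\alpha+\alpha x$ and $x$ into $-x$, and it leaves $1_K$ unchanged. Hence
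\begin{equation}\label{eq:exch}
\E\int_K\{f(Y_\alpha+\alpha x)-f(Y_\alpha)\}\,d\nu^\pi=0 .
\end{equation}
Moving from $0$ to $x$ through the ranges of the $Q_r$ in decreasing order of $r$, we get
\[
f(Y_\alpha+\alpha x)-f(Y_\alpha)=\alpha\sum_r\int_0^1(Q_rx)'\nabla f(Y_\alpha+\alpha P_{r\theta}x)\,d\theta .
\]
Shifting $Z$ by $y$ shows that $\E[\nabla f(Y_\alpha+\alpha P_{r\theta}x)\mid\pi]=\E[\mathcal E(y)\nabla f(Y_\alpha)\mid\pi]$. Substituting these two identities in \eqref{eq:exch} completes the proof of \eqref{eq:cont}.

\paragraph*{Step 2: From the velocity to a coupling}
We use the superposition principle \citep[Theorem 8.2.1]{AGS08}. Suppose that a weakly continuous family of laws $(\rho_\alpha)_{\alpha\in[0,1]}$ on $\mathbb R^d$ solves $\partial_\alpha\rho_\alpha+\operatorname{div}(v_\alpha\rho_\alpha)=0$ in the sense of distributions, where $v$ is Borel and $\int_0^1\int|v_\alpha|^2d\rho_\alpha\,d\alpha<\infty$. Then there is a random absolutely continuous path $(U_\alpha)$ with $U_\alpha\sim\rho_\alpha$ for all $\alpha$ and $U_1-U_0=\int_0^1v_\alpha(U_\alpha)\,d\alpha$.

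Let $\rho_\alpha$ be the law of $Y_\alpha$ and $v_\alpha(w)\equiv\E[V_\alpha\mid Y_\alpha=w]$. By Bayes' formula, $v$ is a ratio of finite sums over permutations, so it is jointly Borel. Also $\sup_\alpha\E|V_\alpha|^2<\infty$, because $\Gamma\succeq\tau^2I_d$. In view of \eqref{eq:cont}, the principle applies. Minkowski's and Jensen's inequalities give $\|u'(U_1-U_0)\|_p\le\int_0^1\|u'V_\alpha\|_p\,d\alpha$ for every $u$.

The vector $U_1$ has the law of $T^\pi(a)+\tau Z$. The vector $U_0$ has the law of $G^\xi(a)+\tau Z^*$, with $Z^*\sim\mathcal N(0,I_d)$ independent of $\xi$. Draw $(\pi,Z)$ from its conditional law given $T^\pi(a)+\tau Z=U_1$, and draw $(\xi,Z^*)$ from its conditional law given $G^\xi(a)+\tau Z^*=U_0$. This defines a coupling under which
\begin{equation}\label{eq:flow}
\|u'\Delta(a)\|_p\le2\tau\sqrt p\,|u|+\int_0^1\|u'V_\alpha\|_p\,d\alpha\qquad\text{for all }u\in\mathbb R^d .
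\end{equation}

\paragraph*{Step 3: Bounds on the velocity}
Let $c\equiv u'Q_rx$. Then $u'V_\alpha=\sum_r\int_0^1(A_1+A_2)\,d\theta$, where
\[
A_1\equiv\int c\,\{1_K\mathcal E(y)-1\}\,d(\nu^\pi-\nu),\qquad A_2\equiv\int c\,\{1_K\mathcal E(y)-1-y'Z\}\,d\nu .
\]
Put $\eta\equiv\sqrt p\,|y|$ on $K$ and $\eta\equiv1$ off $K$. Then $\eta\le1$ everywhere.

Write $\mathcal E(y)=\sum_{m\ge0}h_m(y)$ for the expansion in Hermite polynomials of $Z$ of degree $m$. Here $h_0=1$, $h_1(y)=y'Z$, $h_m(-y)=(-1)^mh_m(y)$, and $\E[h_m(y_1)h_m(y_2)]=(y_1'y_2)^m/m!$. Nelson's hypercontractive inequality \citep[Chapter 5]{Ja97} states that
\begin{equation}\label{eq:hyp}
\Big\|\sum_mF_m\Big\|_p^2\le\sum_m(p-1)^m\|F_m\|_2^2
\end{equation}
whenever each $F_m$ lies in the Hermite chaos of degree $m$.

\emph{The term $A_1$.} On $K$, \eqref{eq:hyp} gives $\|\mathcal E(y)-1\|_p^2\le e^{\eta^2}-1\le2\eta^2$. Thus $\|1_K\mathcal E(y)-1\|_p\le\sqrt2\,\eta$ for every switching. Apply \eqref{eq:ros} conditionally on $Z$, and then take the $L^p$ norm in $Z$. Using Minkowski's inequality for the first term and Fubini's theorem for the second,
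\begin{equation}\label{eq:A1}
\|A_1\|_p\le C\sqrt p\,\|c\eta\|_{\nu,2}+Cp\,\|c\eta\|_{\nu,p}.
\end{equation}

\emph{The term $A_2$.} Both $c$ and $y$ are odd in $x$, while $K$ and $\nu$ are symmetric. The terms of even degree therefore vanish, and
\begin{equation}\label{eq:A2exp}
A_2=-\int_{K^c}c\,h_1(y)\,d\nu+\sum_{m=3,5,\dots}\int_Kc\,h_m(y)\,d\nu .
\end{equation}
By \eqref{eq:mom}, $\int yy'd\nu=2\alpha^2P_{r\theta}^2\Gamma^{-1}\Sigma\preceq(2/\delta)I_d$. By the Cauchy--Schwarz inequality, every scalar function $\psi$ then satisfies $|\int\psi\,y\,d\nu|^2\le(2/\delta)\int\psi^2d\nu$. Given a scalar function $\phi$, apply this to $\psi=\phi\,y^{(l_2)}\cdots y^{(l_m)}$ and sum over the coordinates $l_2,\dots,l_m$. The result is
\[
\Big\|\int\phi\,h_m(y)\,d\nu\Big\|_2^2=\frac1{m!}\Big|\int\phi\,y^{\otimes m}d\nu\Big|^2\le\frac{2}{\delta\,m!}\int\phi^2|y|^{2m-2}d\nu .
\]
Together with \eqref{eq:hyp} and \eqref{eq:A2exp}, this yields
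\begin{equation}\label{eq:A2}
\|A_2\|_p^2\le\frac{2p}{\delta}\left(\int_{K^c}c^2d\nu+\sum_{m\ge3}\frac1{m!}\int_Kc^2\eta^{2m-2}d\nu\right)\le\frac{2p}{\delta}\,\|c\eta^2\|_{\nu,2}^2 .
\end{equation}

We also record a second bound. On $K$, \eqref{eq:hyp} gives $\|\sum_{m=3,5,\dots}h_m(y)\|_p\le\eta^3$, and always $\|h_1(y)\|_p\le\sqrt p\,|y|$. Minkowski's inequality in \eqref{eq:A2exp} therefore gives
\begin{equation}\label{eq:A2b}
\|A_2\|_p\le\sqrt p\int|c|\,|y|\,\eta^2\,d\nu .
\end{equation}

The bounds integrated below are nonincreasing functions of $\delta$. Since $\delta\ge1-\alpha$, their integrals over $\alpha\in[0,1]$ are at most their integrals over $\delta\in[0,1]$.

\paragraph*{Step 4: Proof of part (a)}
Take $\tau\equiv4M\sqrt p$. Since $|x|\le4M$, every switching lies in $K$. On the range of $P_{r\theta}$, the eigenvalues of $\Gamma$ are at least $\tau^2\{1+\delta(4^r-1)\}\ge\tau^2\max\{1,4^r\delta\}$. Hence
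\[
\eta^2\le\min\{1,(4^r\delta)^{-1}\}.
\]
By \eqref{eq:mom}, $\|c\|_{\nu,2}^2=2u'Q_r\Sigma Q_ru\le8\cdot4^r\tau^2|Q_ru|^2$. Also $|c|\le p^{-1/2}\tau|Q_ru|$. Consequently
\[
\|c\|_{\nu,p}\le(\max|c|)^{1-2/p}\|c\|_{\nu,2}^{2/p}\le p^{-1/2}\tau|Q_ru|\,(8p\,4^r)^{1/p}\le4p^{-1/2}2^r\tau|Q_ru| .
\]
Substituting in \eqref{eq:A1} and \eqref{eq:A2},
\[
\|A_1\|_p+\|A_2\|_p\le C\sqrt p\,\tau|Q_ru|\left(\delta^{-1/2}+2^r\delta^{-1/2}\min\{1,(4^r\delta)^{-1}\}\right).
\]
For $w\ge0$,
\begin{equation}\label{eq:int}
\int_0^\infty\delta^{-1/2}\min\{1,w/\delta\}\,d\delta=4\sqrt w .
\end{equation}
The last factor in the bound on $\|A_1\|_p+\|A_2\|_p$ thus has integral at most $6$ over $[0,1]$, for every $r$. Since $|u|\le\sum_r|Q_ru|$, \eqref{eq:flow} becomes
\begin{equation}\label{eq:blocks}
\|u'\Delta(a)\|_p\le CpM\sum_r|Q_ru| .
\end{equation}

Let $|u|\le1$, $v\equiv u'\Sigma u/M^2$ and $r_0\equiv\lceil\log_4(1+v)\rceil$. The terms with $r<r_0$ sum to at most $\sqrt{r_0}$, by the Cauchy--Schwarz inequality. Moreover $4^r|Q_ru|^2\le|u|^2+u'\Sigma u/\tau^2\le1+v$, so the terms with $r\ge r_0$ sum to at most $2$. This proves \eqref{eq:dir}.

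Finally, let $u_1,\dots,u_d$ be an orthonormal basis of eigenvectors of $\Sigma$. For each of them the sum in \eqref{eq:blocks} equals $1$. Hence $\|\Delta(a)\|_p^2\le\sum_l\|u_l'\Delta(a)\|_p^2\le d(CpM)^2$.

\paragraph*{Step 5: Proof of part (b)}
Assume $\sigma_n=1$, and take $u=1$ and $\tau\equiv L_{p+2}^{1/p}$. Only one $Q_r$ is nonzero. For this $r$ we have $c=x$, $|y|\le|x|/\sqrt\delta$ and $\eta^2\le\min\{1,px^2/\delta\}$. The last bound also holds off $K$, where $px^2>\Gamma\ge\delta$.

Let $\ell_\kappa\equiv\int|x|^\kappa d\nu$. By \eqref{eq:A1}, \eqref{eq:A2b} and $\eta^p\le\eta^2$,
\[
\|V_\alpha\|_p\le Cp\Big(\frac{\ell_4}{\delta}\Big)^{1/2}+Cp\Big(\frac{p\,\ell_{p+2}}{\delta}\Big)^{1/p}+\sqrt{\frac p\delta}\int x^2\min\Big\{1,\frac{px^2}{\delta}\Big\}\,d\nu .
\]
Integrating and using \eqref{eq:int},
\[
\int_0^1\|V_\alpha\|_p\,d\alpha\le Cp\big(\ell_4^{1/2}+\ell_{p+2}^{1/p}+\ell_3\big).
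\]
By \eqref{eq:mom}, $x^2d\nu/2$ is a probability measure. Lyapunov's inequality gives $\ell_3/2\le(\ell_4/2)^{1/2}\le(\ell_{p+2}/2)^{1/p}$. Since $x$ is a signed sum of four entries, and each of the four images of $\nu$ is at most $\mu/2$, we have $\ell_{p+2}\le4^{p+2}L_{p+2}$. Part (b) now follows from \eqref{eq:flow}. \qed

\section{Proof of Proposition \ref{prop:fp}}
Take $a^s_{ij}\equiv w_s1(j\le n_{1s})$ and $z^s_{ij}\equiv y_{si}$. Then $T^\pi(a_t)=\hat F(t)-F(t)$ and $\int|a|^qd\mu=\sum_sn_{1s}w_s^q\le N\max_sw_s^q$. Thus \eqref{eq:lambda} holds with $p=q=\log N\ge2$ and $\lambda=e\max_sw_s$. Apply Theorem \ref{thm:main} and set $B(t)\equiv G^\xi(a_t)$. \qed

\section{Proof of Proposition \ref{prop:iv}}
By the Cauchy--Schwarz inequality, first within and then across strata,
\[
\int|a|^pd\mu\le\sum_s\Big(\sum_i|\tilde b_{si}|^{2p}\Big)^{1/2}\Big(\sum_j|\tilde c_{sj}|^{2p}\Big)^{1/2}\le nK_p^p .
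\]
Let $\zeta\equiv p^{k+3/2}K_pn^{1/p}\sqrt{(\log n)/v}$. Theorem \ref{thm:main} with $q=p$ gives a coupling under which $\|R-R^*\|_p\le C_k\zeta/\sqrt{\log n}$. With the same constant, put $\epsilon\equiv C_k\zeta^{p/(p+1)}/\sqrt{\log n}$. Markov's inequality gives $P(|R-R^*|>\epsilon)\le\zeta^{p/(p+1)}$.

By Nazarov's inequality \citep[Lemma A.1]{CCK17}, the maximum of $J\ge2$ jointly Gaussian standard normal variables falls in any interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log J}$. There are at most $(n+1)^k$ distinct arrays $a_t$, so $R^*$ is such a maximum with $J\le2(n+1)^k$. Therefore
\[
\sup_x|P(R\le x)-P(R^*\le x)|\le P(|R-R^*|>\epsilon)+C_k\epsilon\sqrt{\log n}\le C_k\zeta^{p/(p+1)},
\]
as claimed. \qed

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et al.(2008)]{AGS08} Ambrosio, L., N. Gigli and G. Savar\'e (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
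\bibitem[Banaszczyk(1998)]{Ba98} Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures Algorithms} 12.
\bibitem[Barbour and Janson(2009)]{BJ09} Barbour, A. D. and S. Janson (2009). A functional combinatorial central limit theorem. \emph{Electron. J. Probab.} 14.
\bibitem[Bhattacharjee and Goldstein(2016)]{BG16} Bhattacharjee, C. and L. Goldstein (2016). On strong embeddings by Stein's method. \emph{Electron. J. Probab.} 21.
\bibitem[Bickel and Freedman(1984)]{BF84} Bickel, P. J. and D. A. Freedman (1984). Asymptotic normality and the bootstrap in stratified sampling. \emph{Ann. Statist.} 12.
\bibitem[Bobkov(2018)]{Bob18} Bobkov, S. G. (2018). Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields} 170.
\bibitem[Bolthausen(1984)]{Bo84} Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66.
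\bibitem[Bonis(2020)]{Bon20} Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178.
\bibitem[Cattaneo et al.(2026)]{CMU26} Cattaneo, M. D., R. P. Masini and W. G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
\bibitem[Chatterjee(2012)]{Ch12} Chatterjee, S. (2012). A new approach to strong embeddings. \emph{Probab. Theory Related Fields} 152.
\bibitem[Chernozhukov et al.(2017)]{CCK17} Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.
\bibitem[Einmahl and Mason(1992)]{EM92} Einmahl, U. and D. M. Mason (1992). Approximations to permutation and exchangeable processes. \emph{J. Theoret. Probab.} 5.
\bibitem[Eldan et al.(2020)]{EMZ20} Eldan, R., D. Mikulincer and A. Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
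\bibitem[Fang and Koike(2023)]{FK23} Fang, X. and Y. Koike (2023). From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28.
\bibitem[Fang et al.(2026)]{FSWW26} Fang, X., Z.-Y. Su, J. Wang and X. Wang (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
\bibitem[Goldstein(2007)]{Go07} Goldstein, L. (2007). $L^1$ bounds in normal approximation. \emph{Ann. Probab.} 35.
\bibitem[Hoeffding(1951)]{Ho51} Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22.
\bibitem[Imbens and Rosenbaum(2005)]{IR05} Imbens, G. W. and P. R. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{J. Roy. Statist. Soc. Ser. A} 168.
\bibitem[Janson(1997)]{Ja97} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Koml\'os et al.(1975--76)]{KMT} Koml\'os, J., P. Major and G. Tusn\'ady (1975--76). An approximation of partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch. Verw. Gebiete} 32 and 34.
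\bibitem[Ledoux et al.(2015)]{LNP15} Ledoux, M., I. Nourdin and G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25.
\bibitem[Liu et al.(2026)]{LLL26} Liu, H.-L., S.-H. Liu and D. Lu (2026). Refined Cram\'er-type moderate deviations by Stein's method under dependence. arXiv:2610.29078.
\bibitem[Massart(1989)]{Ma89} Massart, P. (1989). Strong approximation for multivariate empirical and related processes, via KMT constructions. \emph{Ann. Probab.} 17.
\bibitem[Matou\v sek et al.(2020)]{MNT20} Matou\v sek, J., A. Nikolov and K. Talwar (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.} 2020.
\bibitem[Motoo(1956)]{Mo56} Motoo, M. (1956). On the Hoeffding's combinatorial central limit theorem. \emph{Ann. Inst. Statist. Math.} 8.
\bibitem[Otto and Villani(2000)]{OV00} Otto, F. and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.
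\bibitem[Pinelis(1994)]{Pi94} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
\bibitem[Rio(1994)]{Ri94} Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98.
\bibitem[Rio(2009)]{Ri09} Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45.
\bibitem[Sakhanenko(1985)]{Sa85} Sakhanenko, A. I. (1985). Estimates in an invariance principle (in Russian). \emph{Trudy Inst. Mat. (Novosibirsk)} 5.
\bibitem[Schneller(1989)]{Sc89} Schneller, W. (1989). Edgeworth expansions for linear rank statistics. \emph{Ann. Statist.} 17. Corrected version: arXiv:2607.05284.
\bibitem[Tian et al.(2025)]{TYD25} Tian, P., F. Yang and P. Ding (2025). Stratified permutational Berry--Esseen bounds and their applications to statistics. arXiv:2503.13986.
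\bibitem[Tusn\'ady(1977)]{Tus77} Tusn\'ady, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. \emph{Period. Math. Hungar.} 8.
\bibitem[Tuvaandorj(2024)]{Tu24} Tuvaandorj, P. (2024). A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764.
\bibitem[Zhai(2018)]{Zh18} Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170.
\end{thebibliography}

\end{document}
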